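# Learning the Overlap in Multiple Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regressions with overlapping supports can be solved jointly from fewer samples, and the gain is governed by the fraction $\alpha$ of shared features. We ask how many samples it takes to learn $\alpha$ itself. We consider two $s$-sparse regressions in $p$ variables, with Gaussian designs and a fixed signal-to-noise ratio.

For $s=p^\beta$ with $\beta<1/2$, we find the sharp threshold for detecting overlap. For $\sqrt p\ll s\ll p$ and equal magnitudes, the critical sample size is $s^{1/2}p^{1/4}$, far too small to locate any fixed fraction of either support, and we find the exact limiting error. For unknown magnitudes, the minimax error in $\alpha$ falls in an infinite staircase, with steps at $s(p/s^2)^{1/(2m)}$, $m=2,3,\dots$. The lower bounds come from a general comparison theorem: while the coefficients cannot be recovered, regression data say no more about any hypothesis than one noisy copy of the coefficients does.

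## I. Introduction: Motivation and Setup

*Partially shared supports.* Suppose two regression tasks each depend on $s$ of $p$ features, and a fraction $\alpha$ of these are common. In units of $s\log p$ samples per task, the Lasso recovers the signed supports at $2$ [1], and $\ell_1/\ell_\infty$ regularization at $4-3\alpha$ [2]. Jalali, Ravikumar and Sanghavi [3] give the threshold $2-\alpha$ for their dirty model. So $\alpha$ determines what joint estimation can gain, and a main motivation of [3] is that the amount of sharing is unknown.

*Our question.* Must one learn the supports in order to learn their overlap? The inner product of the two coefficient vectors does not measure it, because a shared feature may have opposite signs in the two tasks. We show that $\alpha$ can nevertheless be learned long before the supports, and we determine when.

*Earlier work.* Zhao, Cai and Li [4] study the detection of shared signals in two sequences of test statistics, building on the detection boundary of [5], [6]. For two regressions, there are results on testing equality [7], [8] and on estimating the inner product [9]. For one regression, sharp detection boundaries are known at vanishing signal-to-noise ratio [10], [11], and an all-or-nothing transition is known at large signal-to-noise ratio [12]. Sparsity can be tested [13], and the signal energy can be estimated once $n\gg\sqrt p$ [14]. We know of no earlier thresholds for the overlap of two regressions.

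The main difficulty is in the lower bounds, since both hypotheses contain a strong signal. Once $n\gg\sqrt p$, both are easy to tell from pure noise, so the usual comparison with pure noise gives nothing. We instead replace the samples, one at a time, by a direct noisy observation of the coefficients.

Section II gives the model and our procedures, and Section III the results. Section IV outlines the proofs, which follow in Section V and the appendices.

**Notation:** Limits are taken as $p,n\to\infty$, and $x\ll y$ means $x/y\to0$. A matrix $\Theta$ has columns $\theta^{(k)}$ with supports $\mathcal U_k$, and $\mathcal U=\bigcup_k\mathcal U_k$. We write $\Phi$ for the normal distribution function, $I(\cdot\,;\cdot)$ for mutual information, and $C$ for constants independent of $n,p,s$. We treat $\alpha s$ as an integer.

## II. Problem Set-up and Our Method

*Multiple regression.* We observe
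$$y^{(k)}=X^{(k)}\theta^{(k)}+w^{(k)},\qquad k=1,2,$$
together with the designs $X^{(k)}\in\mathbb R^{n\times p}$. The design entries are $N(0,1)$, the noise entries are $N(0,\sigma^2)$, and all are independent. The noise level $\sigma>0$ is fixed, and $s$ and $\sigma$ are known. Put
$$v=1+\sigma^2,\qquad \rho=1/v,\qquad g(x)=-\log(1-\rho x),\qquad L=s\log(p/s).$$

*Our model.* Fix either $0<a<1<b$ or $a=b=1$. Let $\mathcal P$ be the set of $p\times2$ matrices whose columns have unit norm and exactly $s$ nonzero entries, each with square in $[a/s,b/s]$. The overlap is $\alpha(\Theta)=|\mathcal U_1\cap\mathcal U_2|/s$. Let $\mathcal P(\alpha)$ consist of the matrices with overlap $\alpha$ whose nonzero entries are all $\pm s^{-1/2}$. We use two criteria.

**Testing error:** with the infimum taken over all tests $\phi$,
$$\mathrm{Err}(\alpha_0,\alpha_1)=\inf_\phi\Big[\sup_{\mathcal P(\alpha_0)}\mathbb P(\phi=1)+\sup_{\mathcal P(\alpha_1)}\mathbb P(\phi=0)\Big].$$

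**Estimation error:** $\mathrm{Risk}=\inf_{\hat\alpha}\sup_{\Theta\in\mathcal P}\mathbb E|\hat\alpha-\alpha(\Theta)|$.

### A. Our Method

Let $Z^{(k)}=X^{(k)\top}y^{(k)}/\|y^{(k)}\|$. We use the *count* and the *product statistic*
$$N_q=\#\Big\{j:|Z^{(1)}_j|+|Z^{(2)}_j|>2\sqrt{q\log p}\Big\},\qquad T=\frac1{2\sqrt p}\sum_{j=1}^p\big((Z^{(1)}_j)^2-1\big)\big((Z^{(2)}_j)^2-1\big).$$

For unknown magnitudes, split each sample into $2m$ blocks of size $n'=\lfloor n/2m\rfloor$. Let $V^{(k,l)}$ be $X^\top y/n'$ computed on block $l$ of task $k$. The *moment estimates* are
$$\widehat M_{ij}=s^{i+j-1}\sum_{u=1}^p\ \prod_{l\le2i}V^{(1,l)}_u\prod_{l\le2j}V^{(2,l)}_u,\qquad 1\le i+j\le m.$$

Finally, for $\kappa\in\{\alpha,1\}$, a *$\kappa$-candidate* is a matrix with entries in $\{0,\pm s^{-1/2}\}$, with $\kappa s$ nonzero entries per column and $\alpha s$ shared rows. The *$\kappa$-scan* declares overlap if some candidate $(\xi^{(1)},\xi^{(2)})$ satisfies
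$$\|y^{(k)}-X^{(k)}\xi^{(k)}\|^2\le(1+\epsilon)\,n\,(v-\kappa),\qquad k=1,2. \tag{1}$$
The scans are exhaustive searches. The other statistics take time linear in the size of the data.

## III. Main Results and Their Consequences

The answer changes at $s=\sqrt p$. Theorem 1 treats smaller supports, and Theorems 2 and 3 treat larger ones. Theorem 4 is the comparison behind all three lower bounds.

*Comparisons.* The recovery thresholds of [1]–[3] all have order $s\log p$. In Theorem 1, learning the overlap takes the same order. In Theorems 2 and 3 we have $n\ll s$, so each task has fewer samples than nonzero coefficients. In that range no list of $2s$ features can be guaranteed to contain a fixed fraction of $\mathcal U$ (see the remark after Lemma 2).

### A. A Sharp Threshold for Small Supports

Let $\varphi$ be the detection boundary of [5], [6]:
$$\varphi(\beta)=(1-\sqrt\beta)^2\ \text{ for }\beta\le\tfrac14,\qquad \varphi(\beta)=\tfrac12-\beta\ \text{ for }\tfrac14<\beta<\tfrac12 .$$

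**Theorem 1.** *Let $s=p^{\beta+o(1)}$ with $0<\beta<1/2$, let $0<\alpha\le1$, and let $n/(s\log p)\to c\in(0,\infty)$. Define*
$$c^*=\min\left\{\frac{\varphi(\beta)}{\rho},\ \frac{(1-\beta)\,\alpha}{g(\alpha)},\ \frac{(1-\beta)(2-\alpha)}{g(1)}\right\}.$$

**(Success)** *If $c>c^*$, then $\mathrm{Err}(0,\alpha)\to0$.*

**(Failure)** *If $c<c^*$, then $\mathrm{Err}(0,\alpha)\to1$.*

**Remark:** The three terms correspond to counting features that look large in both tasks, finding the shared features, and finding all $(2-\alpha)s$ features. For $\alpha<1$, each term is the smallest somewhere. The first is smallest as $\rho\to0$, and the third as $\rho\to1$. The second is smallest for small fixed $\rho$ as $\beta\to0$.

### B. The Critical Window for Large Supports

**Theorem 2.** *Let $\sqrt p\ll s\ll p$, let $0\le\alpha_0<\alpha_1\le1$, and let $n^2/(s\sqrt p)\to c\in(0,\infty)$. Then*
$$\mathrm{Err}(\alpha_0,\alpha_1)\to2\,\Phi\Big(-\frac{(\alpha_1-\alpha_0)\rho^2c}{4}\Big),$$
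*and thresholding $T$ attains this limit.*

By monotonicity in $n$, the error tends to $1$ for $n\ll s^{1/2}p^{1/4}$ and to $0$ for $n\gg s^{1/2}p^{1/4}$.

### C. Unknown Magnitudes

Let $K=(\{0\}\cup[a,b])^2\setminus\{(0,0)\}$. Let $\mathcal M$ be the weakly compact set of positive measures $\mu$ on $K$ with
$$\mu(x_k>0)=\int x_k\,d\mu=1,\qquad k=1,2.$$
Put $\alpha(\mu)=\mu(x_1x_2>0)$ and $M_{ij}(\mu)=\int x_1^ix_2^j\,d\mu$. Both are continuous on $\mathcal M$.

The *type* of row $j$ of $\Theta$ is the point $\big(s(\theta^{(1)}_j)^2,s(\theta^{(2)}_j)^2\big)$. Giving mass $1/s$ to the type of each nonzero row defines $\mu_\Theta\in\mathcal M$, with $\alpha(\mu_\Theta)=\alpha(\Theta)$. Define
$$n_m=s\Big(\frac p{s^2}\Big)^{1/(2m)},\qquad \mathcal E_m=\tfrac12\max\big\{\alpha(\mu_1)-\alpha(\mu_0):\ M_{ij}(\mu_0)=M_{ij}(\mu_1)\text{ for }1\le i+j\le m\big\}.$$

**Theorem 3.** *Let $\sqrt p\ll s\ll p$ and fix $m\ge1$.*

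*(a) If $n_m\ll n\ll n_{m+1}$, then $\mathrm{Risk}\to\mathcal E_m$.*

*(b) We have $\mathcal E_1=1/2$. If $a=b=1$, then $\mathcal E_2=0$. If $a<1<b$, then $c_1^m\le\mathcal E_m\le4c_2^m$ for all $m$, where $c_1,c_2\in(0,1)$ depend only on $a,b$.*

**Remark:** Between consecutive steps, polynomially more data can bring no improvement. For $s=p^{0.9}$ the steps are at $p^{0.7},\ p^{0.766\ldots},\ p^{0.8},\dots$, and they accumulate at $p^{0.9}$. With unknown magnitudes, no $n\le s^{1-\delta}$ allows consistent estimation. Some $n=o(s)$ does, as one sees by letting $m$ grow slowly.

### D. Comparison with the Sequence Model

Here the number of tasks is any fixed integer, and no sparsity is assumed. Let $H$ be a fair bit and let $\Theta\sim\pi_H$, where $\pi_0,\pi_1$ are any laws on matrices with unit-norm columns. Let $D_i$ be the first $i$ samples of every task. The *sequence model* observes
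$$Y_t=\sqrt t\,\Theta+G,$$
where $G$ is an independent standard Gaussian matrix. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $(H,D_i,Y_t)$.

**N($\epsilon$)** *No-Recovery Condition:* For every $\delta>0$,
$$\mathbb P\Big(\max_k\langle\theta^{(k)},\theta'^{(k)}\rangle>\delta\Big)=o(1/n),$$
uniformly over $0\le i\le n$ and $0\le t\le\rho(n-i)+\epsilon n$.

**Theorem 4.** *If* **N($\epsilon$)** *holds for a fixed $\epsilon>0$, then*
$$I(H;D_n)\le I\big(H;Y_{(\rho+\epsilon)n}\big)+o(1).$$

**Remark:** Adding one sample at a time and approximating its predictive law by a Gaussian is an idea of Reeves and Pfister [15]. Interpolating towards a sequence model, and averaging over a small extra observation to control the posterior covariance, are devices of the adaptive interpolation method [16]. Those works compute $I(\Theta;D_n)$ up to $o(n)$. A testing problem concerns a single bit, so it needs the additive error $o(1)$ proved here.

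## IV. Proof Outline

### A. Definitions and Setup

The *shuffle* of a matrix is the law obtained by permuting its rows uniformly and flipping the signs of its entries independently. All our priors are shuffles of matrices in $\mathcal P$.

**Lemma 1.** *In distribution, $Z^{(k)}=\nu_k\theta^{(k)}+G^{(k)}$, where $G^{(1)},G^{(2)}$ are independent standard Gaussian vectors and $\nu_k=\sqrt{\rho n}+O_P(1)$. The law of $\nu_k$ does not depend on $\Theta$.*

*Proof.* Drop $k$. Given $y$, the rows of $X$ are independent $N(\rho y_i\theta,\ I-\rho\theta\theta^\top)$. Hence $Z\sim N(\rho\|y\|\theta,\ I-\rho\theta\theta^\top)$. Take $\nu=\rho\|y\|-(1-\sqrt{1-\rho})\langle G,\theta\rangle$. ∎

### B. Proof Overview

The upper bounds are direct calculations. Each lower bound takes two steps, which Theorem 4 joins.

**STEP 1:** We verify the no-recovery condition, by a conditional moment argument in the spirit of [12]. Let $\ell$ be the number of rows that are nonzero in both $\Theta$ and $\Theta'$. Since $\langle\theta^{(k)},\theta'^{(k)}\rangle\le b\ell/s$, the next lemma, applied to $\pi_0$ and $\pi_1$, gives **N($\epsilon$)**.

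**Lemma 2.** *Let $\Theta\sim\pi$, the shuffle of a matrix in $\mathcal P$. In each case below, for every $\delta>0$, we have $\mathbb P(\ell\ge\delta s)=o(1/n)$ uniformly over the $(i,t)$ in* **N($\epsilon$)**.

*(a) $n\ll s\ll p$, and $\epsilon$ is any fixed number.*

*(b) The scaling is that of Theorem 1, the matrix is in $\mathcal P(0)$ or $\mathcal P(\alpha)$, and for some fixed $\eta\in(0,1)$,*
$$(1+\epsilon/\rho)\,n\,g(\kappa)\le(1-\eta)(2\kappa-\alpha)L\qquad\text{for }\kappa\in\{\alpha,1\}. \tag{2}$$

*Proof.* Let $Q$ be the law under which the responses are $N(0,v)$, independent of the designs, and $Y_t$ is pure noise. Let $\Lambda(\Xi)$ be the likelihood ratio of $(D_i,Y_t)$ under the parameter $\Xi$ against $Q$, and let $\Lambda=\int\Lambda(\Xi)\,\pi(d\Xi)$. Then
$$\mathbb P(\Lambda\le e^{-\zeta n})=\mathbb E_Q[\Lambda;\ \Lambda\le e^{-\zeta n}]\le e^{-\zeta n}.$$
By Bayes' formula, for every event $E$ determined by $\Theta$ and the data,
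$$\mathbb P(\ell\ge\delta s)\le e^{-\zeta n}+\mathbb P(E^c)+e^{\zeta n}\,\mathbb E\Big[1_E\int_{\ell(\Theta,\Xi)\ge\delta s}\Lambda(\Xi)\,\pi(d\Xi)\Big]. \tag{3}$$
For fixed $\Theta$ we also have
$$\pi\{\Xi:\ell(\Theta,\Xi)=j\}\le\binom{2s}j\Big(\frac{2s}p\Big)^j\le e^{O(s)-jL/s}. \tag{4}$$

(a) Take $\zeta=1$, and let $E$ be the whole space. With $q_k=\langle\theta^{(k)},\xi^{(k)}\rangle$, a Gaussian integral (the case $\tilde\theta=0$ of (10) below) gives
$$\mathbb E[\Lambda(\Xi)\mid\Theta]=\prod_k(1-\rho q_k)^{-i}e^{tq_k}\le e^{Cn}.$$
So (3) is at most $e^{-n}+e^{O(s)-\delta L}$. This is $o(1/n)$, because $L\gg s\gg n$.

(b) Here $X^{(k)},y^{(k)}$ contain only the first $i$ samples. Let $E$ be the event that, for both $k$ and all $\xi\in\{0,\pm s^{-1/2}\}^{\mathcal U}$ with $x=\|\xi\|^2\le1$,
$$\frac{\|y^{(k)}\|^2}{v}\le i+\zeta n,\qquad \frac{\|y^{(k)}-X^{(k)}\xi\|^2}{v-x}\ge i-\zeta n,\qquad \sqrt t\,\langle\xi,Y^{(k)}_t\rangle\le tx+\zeta n .$$
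Equal magnitudes give $\langle\xi,\theta^{(k)}\rangle\le x$, so each residual has variance at least $v-x$. Each inequality therefore fails with probability $e^{-\Omega(n)}$, uniformly in $(i,t)$. There are at most $9^s$ vectors $\xi$, and $n\gg s$. Hence $\mathbb P(E^c)=e^{-\Omega(n)}$.

Fix $\Xi$. Let $\xi_k$ be the restriction of its $k$-th column to $\mathcal U$, and put $x_k=\|\xi_k\|^2$. The design columns and the rows of $Y_t$ outside $\mathcal U$ are independent of everything else. Averaging $\Lambda(\Xi)$ over them gives
$$\prod_k\exp\Big(\frac i2g(x_k)+\frac{\|y^{(k)}\|^2}{2v}-\frac{\|y^{(k)}-X^{(k)}\xi_k\|^2}{2(v-x_k)}+\sqrt t\,\langle\xi_k,Y_t^{(k)}\rangle-\frac{tx_k}2\Big).$$
We have $\rho x\le g(x)$ and $t\le\rho(n-i)+\epsilon n$. So on $E$ this is at most
$$\exp\Big(\tfrac12(1+\epsilon/\rho)\,n\,[g(x_1)+g(x_2)]+4\zeta n\Big). \tag{5}$$

Since $g$ is convex and $g(0)=0$, condition (2) implies
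$$(1+\epsilon/\rho)\,n\,g(x)\le(1-\eta)L\,[x+(x-\alpha)_+]\qquad\text{on }[0,1].$$
Suppose that, within $\mathcal U$, the matrix $\Xi$ has $z_0s$ shared rows and $z_ks$ rows used only by task $k$. Then $z_0\le\alpha$ and $x_k=z_0+z_k$, so $x_k+(x_k-\alpha)_+\le z_0+2z_k$. As $z_0+z_1+z_2=\ell(\Theta,\Xi)/s$, the bound (5) is at most $\exp\big((1-\eta)L\,\ell(\Theta,\Xi)/s+4\zeta n\big)$.

By (4), the last term of (3) is now at most $\exp(-\eta\delta L+5\zeta n+O(s))$. This is $e^{-\Omega(n)}$ for small $\zeta$. ∎

**Remark:** Take $i=n$ and $t=0$. Then $\mathbb E\ell=\mathbb E\sum_j\mathbb P(j\in\mathcal U\mid D_n)^2=o(s)$. By Cauchy–Schwarz, any data-dependent list of $2s$ features contains only $o(s)$ members of $\mathcal U$ on average.

**STEP 2:** We bound the information in the sequence model. This uses two lemmas of a standard kind, proved in Appendix A.

**Lemma 3.** *Place at most $u$ given vectors of $\mathbb R^2$, each of norm at most $\tau$, in uniformly random distinct rows of an $N\times2$ zero matrix, and add standard Gaussian noise. The result is within $o(1)$ of pure noise in total variation, uniformly over the vectors, if either*

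*(a) $\tau=1$ and $u^2\ll N$; or*

*(b) $u=N^{\beta+o(1)}$ with $0<\beta<1/2$, and $\tau^2=2\gamma\log N$ with fixed $\gamma<\varphi(\beta)$.*

**Lemma 4.** *Let $t\ll s\ll p$, and fix a finitely supported $\mu\in\mathcal M$. Let $\Theta$ be drawn from the shuffle of a matrix in $\mathcal P$ with $s\mu(\{x\})+O(1)$ rows of each type $x$ in the support of $\mu$, and $O(1)$ other nonzero rows. Then $Y_t$ is within $o(1)$ in total variation of a matrix with i.i.d. rows, whose density with respect to $N(0,I_2)$ is*
$$f_\mu(z)=1+\frac sp\int\big(\lambda_{x_1}(z_1)\lambda_{x_2}(z_2)-1\big)\,d\mu(x),\qquad \lambda_x=\sum_{i\ge0}\frac{(xt/s)^i}{(2i)!}\,\mathrm{He}_{2i}.$$
*Here $\mathrm{He}_j$ is the monic Hermite polynomial, of squared norm $j!$. Moreover $f_\mu\ge1-2s/p$.*

For a fair bit $H$, we will use two facts. If $I(H;D)\to0$, the two conditional laws of $D$ merge in total variation, by Pinsker's inequality. Changing those laws by $o(1)$ in total variation changes $I(H;D)$ by $o(1)$.

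## V. Proofs

### A. Proof of Theorem 1

**(Failure):** Let $\pi_0,\pi_1$ be the shuffles of matrices in $\mathcal P(0)$ and $\mathcal P(\alpha)$. We have $L=(1-\beta+o(1))s\log p$ and $c<c^*$. So for small $\epsilon,\eta$, condition (2) holds and $(\rho+\epsilon)c<\varphi(\beta)$. Lemma 2(b) gives **N($\epsilon$)**.

At $t=(\rho+\epsilon)n$, each row of $\sqrt t\,\Theta$ has squared norm at most $2t/s=2\big((\rho+\epsilon)c+o(1)\big)\log p$. By Lemma 3(b), applied given the signs, $Y_t$ is within $o(1)$ of pure noise under both priors. Hence $I(H;Y_t)\to0$. Theorem 4 gives $I(H;D_n)\to0$, and so $\mathrm{Err}\to1$.

**(Success):** We show that it is enough for $c$ to exceed any one of the three terms.

**Case (i): $\rho c>\varphi(\beta)$.** Discarding samples if necessary, assume $\gamma=\rho c<1$. Put
$$q=\min(4\gamma,1),\qquad \omega=\beta-(\sqrt q-\sqrt\gamma)^2.$$
Then $\omega>(1-q)/2$. Indeed, this reads $\gamma>1/2-\beta$ if $\gamma\le1/4$, and $\beta>(1-\sqrt\gamma)^2$ otherwise. In either case it follows from $\gamma>\varphi(\beta)$.

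Let $p_0=p^{-q+o(1)}$ be the probability that a pure noise row is counted in $N_q$. By Lemma 1, the entries of $Z^{(k)}$ on $\mathcal U_k$ are shifted by $\pm(1+o_P(1))\sqrt{\gamma\log p}$, and the others are not shifted. Gaussian tail bounds and Chebyshev's inequality give the following, with probability tending to one.

- The zero rows contribute $pp_0$, up to an error $p^{(1-q)/2+o(1)}+p^{\beta-q+o(1)}$.
- The unshared rows contribute at most $p^{\beta-(\sqrt q-\sqrt\gamma/2)^2+o(1)}$.
- Under $\mathcal P(\alpha)$, the shared rows contribute at least $p^{\omega-o(1)}$.

The three error exponents are smaller than $\omega$. So the test $N_q>pp_0+p^{\omega-\epsilon}$ succeeds for small $\epsilon$.

**Case (ii): $n\,g(\kappa)\ge(1+\eta)uL$,** where $\kappa\in\{\alpha,1\}$, $u=2\kappa-\alpha$ and $\eta>0$. We use the $\kappa$-scan. Under $\mathcal P(\alpha)$, with probability tending to one, (1) holds for the shared part of $\Theta$ if $\kappa=\alpha$, and for $\Theta$ itself if $\kappa=1$.

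Now let $\Theta\in\mathcal P(0)$. For a candidate, let $\xi_k$ be the restriction of $\xi^{(k)}$ to $\mathcal U_k$, and put
$$x_k=\|\xi_k\|^2,\qquad e_k=y^{(k)}-X^{(k)}\xi_k.$$
As in Lemma 2, with probability tending to one, $\|e_k\|^2\ge(1-\epsilon)n(v-x_k)$ for all candidates.

Condition on $y^{(k)}$ and on the columns of $X^{(k)}$ in $\mathcal U_k$. The residual in (1) is then $R_k\sim N(e_k,(\kappa-x_k)I)$, independently for the two tasks. By Markov's inequality, (1) holds for task $k$ with probability at most
$$e^{(1+\epsilon)n/2}\,\mathbb E\,e^{-\frac{\|R_k\|^2}{2(v-\kappa)}}=e^{(1+\epsilon)n/2}\Big(\frac{v-\kappa}{v-x_k}\Big)^{n/2}e^{-\frac{\|e_k\|^2}{2(v-x_k)}}\le e^{-\frac n2(1-x_k/\kappa)g(\kappa)+\epsilon n}.$$
The last step uses $g(x_k)\le(x_k/\kappa)g(\kappa)$.

Put $x=x_1+x_2$. A candidate has $us$ nonzero rows. Since $\mathcal U_1$ and $\mathcal U_2$ are disjoint, at least $xs$ of these lie in $\mathcal U$. So $x\le u$, and there are at most $e^{(u-x)L+O(s)}$ candidates with given $(x_1,x_2)$. Moreover
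$$u-x\le u\Big(1-\frac x{2\kappa}\Big),\qquad 1-\frac x{2\kappa}\ge\frac{\alpha}{2\kappa}.$$
By a union bound, the probability that some candidate satisfies (1) is at most
$$\exp\Big(-\frac{\eta u\alpha}{2\kappa}L+2\epsilon n+O(s)\Big)+o(1).$$
This tends to zero for small $\epsilon$. ∎

### B. Proof of Theorem 2

Note that $n\ll s$. Put $d=(\alpha_1-\alpha_0)\rho^2c/2$.

**Upper bound.** By Lemma 1,
$$2\sqrt p\,T=\sum_{i,j=0}^2\binom2i\binom2j\nu_1^i\nu_2^j\sum_{u=1}^p(\theta^{(1)}_u)^i(\theta^{(2)}_u)^j\,\mathrm{He}_{2-i}(G^{(1)}_u)\,\mathrm{He}_{2-j}(G^{(2)}_u).$$
The term $(0,0)$, divided by $2\sqrt p$, tends to $N(0,1)$. On $\mathcal P(\alpha)$, the term $(2,2)$ equals $\nu_1^2\nu_2^2\alpha/s$. In every other term, the inner sum has at most $s$ independent centered summands. As $\nu_k/\sqrt s\to0$, such a term is $O_P(\sqrt s)=o_P(\sqrt p)$.

Hence $T\Rightarrow N(\alpha\rho^2c/2,\,1)$, uniformly on $\mathcal P(\alpha)$. Thresholding midway between the two means gives error $2\Phi(-d/2)+o(1)$.

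**Lower bound.** Let $\pi_h$ be the shuffle of a matrix in $\mathcal P(\alpha_h)$. Put $t=(\rho+\epsilon)n$ and $d_\epsilon=d(1+\epsilon/\rho)^2$. The two densities in Lemma 4 satisfy
$$f_1-f_0=\frac sp(\alpha_1-\alpha_0)\big(\lambda_1(z_1)-1\big)\big(\lambda_1(z_2)-1\big).$$
In every Gaussian $L^q$ with $q<\infty$, we therefore have $f_0\to1$ and
$$\sqrt p\,(f_1-f_0)\to d_\epsilon\cdot\tfrac12\mathrm{He}_2(z_1)\mathrm{He}_2(z_2).$$
Under $f_0$, the variable $\zeta=f_1/f_0-1$ is centered, with $p\,\mathbb E\zeta^2\to d_\epsilon^2$ and $p\,\mathbb E|\zeta|^3\to0$. So the log-likelihood ratio of the $p$ rows tends to $N(-d_\epsilon^2/2,\ d_\epsilon^2)$.

It follows that $I(H;Y_t)\to\mathcal I(d_\epsilon)$, where $\mathcal I(d)=I\big(H;\,dH+N(0,1)\big)$. Lemma 2(a) and Theorem 4, with $\epsilon\downarrow0$, give
$$\limsup I(H;D_n)\le\mathcal I(d).$$

Fix $\eta>0$. Let $[T]$ be a quantization of $T$ into finitely many intervals, fine enough that $\lim I(H;[T])\ge\mathcal I(d)-\eta$. Then $I(H;D_n\mid[T])\le\eta+o(1)$. By Pinsker's inequality,
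$$\mathbb E\,\big|\mathbb P(H=1\mid D_n)-\mathbb P(H=1\mid[T])\big|\le\sqrt{\eta/2}+o(1).$$
The Bayes error given $[T]$ is at least $\Phi(-d/2)-o(1)$. Hence the Bayes error given $D_n$ is at least $\Phi(-d/2)-\sqrt{\eta/2}-o(1)$. Since $\mathrm{Err}$ is at least twice the Bayes error, letting $\eta\downarrow0$ finishes the proof. ∎

### C. Proof of Theorem 3

Part (b) is proved in Appendix B. For (a), note again that $n\ll s$.

**Upper bound.** The block averages $V$ are independent, with
$$\mathbb EV=\theta,\qquad \mathbb EVV^\top=(1+1/n')\,\theta\theta^\top+(v/n')I.$$
So $\widehat M_{ij}$ is unbiased for $M_{ij}(\mu_\Theta)$. Put $d=i+j$, and expand $\mathbb E\widehat M_{ij}^2$ over pairs of features. Pairs of distinct features contribute at most $(1+1/n')^{2d}M_{ij}(\mu_\Theta)^2$. Pairs of equal features contribute at most $s^{2d-2}p\,(C/n)^{2d}$. Since $n_d\le n_m\ll n$,
$$\operatorname{Var}\widehat M_{ij}=O\big(1/n+(n_d/n)^{2d}\big)\to0,$$
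uniformly on $\mathcal P$.

Choose $\eta_p\to0$ so slowly that all the estimates are $\eta_p$-accurate with probability tending to one. Let $\hat\alpha$ be the midpoint of the interval
$$\big\{\alpha(\mu):\ \mu\in\mathcal M,\ |M_{ij}(\mu)-\widehat M_{ij}|\le\eta_p\text{ for }1\le i+j\le m\big\},$$
or $1/2$ if it is empty. With probability tending to one, the interval contains $\alpha(\Theta)$. By compactness of $\mathcal M$, its length is at most $2\mathcal E_m+o(1)$. Thus $\mathrm{Risk}\le\mathcal E_m+o(1)$.

**Lower bound.** We use moment-matched priors, as in [17], [18]. Let $\mu_0,\mu_1$ attain the maximum defining $\mathcal E_m$. By Carathéodory's theorem we may take them finitely supported.

Build a matrix with $\lfloor(s-s_0)\mu_h(\{x\})\rfloor$ rows of each type $x$. Each column then lacks $s_0+O(1)$ entries and $(s_0+O(1))/s$ of squared norm, where the $O(1)$ terms do not depend on $s_0$. Fill each column with equal entries in new, unshared rows. For a large constant $s_0$, the result lies in $\mathcal P$ and has overlap $\alpha(\mu_h)+o(1)$. Let $\pi_h$ be its shuffle.

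Put $t=(\rho+1)n$. By orthogonality of the Hermite polynomials, and since $f_{\mu_0}\ge1/2$,
$$p\,\chi^2(f_{\mu_1}\|f_{\mu_0})\le\frac{2s^2}p\sum_{i+j>m}\frac{(t/s)^{2(i+j)}}{(2i)!\,(2j)!}\big(M_{ij}(\mu_1)-M_{ij}(\mu_0)\big)^2=O\Big(\Big(\frac n{n_{m+1}}\Big)^{2m+2}\Big)\to0 .$$
Lemma 4 gives $I(H;Y_t)\to0$. Lemma 2(a) and Theorem 4 then give $I(H;D_n)\to0$. The two laws of the data merge, while the overlaps differ by $2\mathcal E_m+o(1)$. So $\mathrm{Risk}\ge\mathcal E_m-o(1)$. ∎

### D. Proof of Theorem 4

Write $\mathcal F=(D_i,Y_t)$ and $\mathcal G=(H,\mathcal F)$. Put
$$\widehat\Theta=\mathbb E[\Theta\mid\mathcal F],\qquad \widetilde\Theta=\mathbb E[\Theta\mid\mathcal G],\qquad J(i,t)=I(H;\mathcal F),\qquad R(i,t)=\mathbb E\|\widetilde\Theta\|_F^2 .$$

We use two known identities for the Gaussian channel [19], [20]. If $\Theta$ is bounded and $(\Theta,S)$ is independent of $G$, then
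$$\frac d{dt}I(\Theta;Y_t\mid S)=\tfrac12\,\mathbb E\operatorname{tr}\operatorname{Cov}(\Theta\mid Y_t,S),\qquad \frac d{dt}\,\mathbb E\operatorname{tr}\operatorname{Cov}(\Theta\mid Y_t,S)=-\mathbb E\|\operatorname{Cov}(\Theta\mid Y_t,S)\|_F^2,$$
where $\Theta$ is viewed as a vector. By the chain rule, $J=I(H;D_i)+I(\Theta;Y_t\mid D_i)-I(\Theta;Y_t\mid D_i,H)$. Therefore
$$\partial_tJ=\tfrac12\,\mathbb E\|\widetilde\Theta-\widehat\Theta\|_F^2\in[0,R/2],\qquad \partial_tR=\mathbb E\|\operatorname{Cov}(\Theta\mid\mathcal G)\|_F^2. \tag{6}$$

Fix $\delta\in(0,1)$ so small that
$$\rho':=\frac{v+\delta^2}{(v-\delta^2)^2}\le\rho+\frac\epsilon2,\qquad \lambda:=\frac{1+\delta}{\sqrt{v-\delta^2}}+\frac{2\delta(1+\delta)}{v-\delta^2}<1 .$$
Let $B$ be the event that some column of $\widehat\Theta$ or $\widetilde\Theta$ has norm above $\delta$. For each column,
$$\|\tilde\theta\|^2=\mathbb E[\langle\theta,\theta'\rangle\mid\mathcal G],\qquad \|\hat\theta\|\le\mathbb E[\|\tilde\theta\|\mid\mathcal F].$$
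Any variable $\xi\le1$ satisfies $\mathbb P(\mathbb E[\xi\mid\cdot\,]>2x)\le\mathbb P(\xi>x)/x$ for $x>0$. Applying this to the two relations in turn, **N($\epsilon$)** yields
$$\mathbb P(B)=o(1/n),\qquad R(i,t)=o(1), \tag{7}$$
uniformly over its range of $(i,t)$. Lemma 5 below shows that
$$J(i+1,t)-J(i,t)\le\rho'\,\partial_tJ(i,t)+C\,\partial_tR(i,t)+C\,\mathbb P(B). \tag{8}$$

Put
$$t_i=\rho'(n-i),\qquad W=\epsilon n/2,\qquad A_i=\int_{t_i}^{t_i+W}J(i,t)\,dt.$$
All $t\le t_i+W$ lie in the range of (7). Integrating (8) over $[t_{i+1},t_{i+1}+W]$ and using (7), we get
$$A_{i+1}\le\int_{t_{i+1}}^{t_{i+1}+W}J(i,t)\,dt+\rho'\big[J(i,t_{i+1}+W)-J(i,t_{i+1})\big]+o(1).$$
On the other hand, $J(i,\cdot)$ is nondecreasing and $t_i-t_{i+1}=\rho'$, so
$$A_i\ge\int_{t_{i+1}}^{t_{i+1}+W}J(i,t)\,dt+\rho'\big[J(i,t_{i+1}+W)-J(i,t_i)\big].$$
By (6) and (7), $J(i,t_i)-J(i,t_{i+1})=o(1)$. Thus $A_{i+1}-A_i\le o(1)$, uniformly in $i$. Summing over $i<n$ and dividing by $W$ gives
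$$J(n,0)\le\frac{A_n}W\le\frac{A_0}W+o(1)\le J\big(0,(\rho+\epsilon)n\big)+o(1).$$
This is the claim. ∎

**Lemma 5.** *Inequality (8) holds, with $C$ depending only on $\sigma$, $\delta$ and the number of tasks.*

*Proof.* For $\|u\|\le1$, let $Q_u$ be the law of $(x,y)$ with $x\sim N(0,I)$ and $y\mid x\sim N(\langle x,u\rangle,\ v-\|u\|^2)$. It is the centered Gaussian law with covariance
$$\begin{pmatrix}I&u\\u^\top&v\end{pmatrix},$$
which is affine in $u$. For a matrix $U$, let $Q_U$ be the product of these laws over its columns. Given $\Theta$, one new sample from every task has law $Q_\Theta$. Given $\mathcal G$, it has law $P=\mathbb E[Q_\Theta\mid\mathcal G]$.

Mutual information is at most the average divergence to any reference law. Hence
$$J(i+1,t)-J(i,t)\le\mathbb E\,\mathrm{KL}(P\|Q_{\widehat\Theta})=\mathbb E\,\mathrm{KL}(P\|Q_{\widetilde\Theta})+\mathbb E\,\mathrm{KL}(Q_{\widetilde\Theta}\|Q_{\widehat\Theta}). \tag{9}$$
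The equality holds because $\log(dQ_{\widetilde\Theta}/dQ_{\widehat\Theta})$ is a sum over tasks of quadratic functions, and $P$ and $Q_{\widetilde\Theta}$ have the same second moments within each task.

*The second term of (9).* With $\psi(u)=-\log(v-\|u\|^2)$, the formula for the divergence between Gaussians reads
$$\mathrm{KL}(Q_u\|Q_{u'})=\tfrac12\big[\psi(u)-\psi(u')-\langle\nabla\psi(u'),u-u'\rangle\big].$$
This is bounded for $u,u'$ in the unit ball. By convexity of the divergence, both terms of (9) therefore contribute at most $C\,\mathbb P(B)$ on $B$.

On the ball of radius $\delta$ we have $\nabla^2\psi\preceq2\rho'I$. So off $B$, the second divergence is at most $\frac{\rho'}2\|\widetilde\Theta-\widehat\Theta\|_F^2$. By (6), this bound has mean $\rho'\partial_tJ$.

*The first term of (9).* Condition on $\mathcal G$, off $B$, and consider one task. Put $w=v-\|\tilde\theta\|^2$, and replace $y$ by $(y-\langle x,\tilde\theta\rangle)/\sqrt w$. Then $Q_{\tilde\theta}$ becomes $N(0,I)$. Since $\|\theta\|=1$, the law $Q_\theta$ becomes $N(0,I+\Delta)$, where
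$$\Delta=\begin{pmatrix}0&e\\e^\top&d\end{pmatrix},\qquad e=\frac{\theta-\tilde\theta}{\sqrt w},\qquad d=-\frac{2\langle\tilde\theta,\theta-\tilde\theta\rangle}w .$$
We have $\|\Delta\|\le\|e\|+|d|\le\lambda<1$. Define $\Delta',e',d'$ from $\theta'$ in the same way, and put $q=\langle e,e'\rangle$. Then
$$\int\frac{dQ_\theta\,dQ_{\theta'}}{dQ_{\tilde\theta}}=\det(I-\Delta\Delta')^{-1/2}=\big[(1-q)^2-dd'\big]^{-1/2}. \tag{10}$$
The first equality is a Gaussian integral. For the second, $\Delta\Delta'$ has range in the span of $(e,0)$ and $(0,1)$, and acts on that span by $\begin{pmatrix}q&d'\\dq&q+dd'\end{pmatrix}$.

Write the bracket in (10) for task $k$ as $1-z_k$, so that $z_k=2q-q^2+dd'$. The matrix $\Delta\Delta'$ has rank at most two and norm at most $\lambda^2$. Hence $(1-\lambda^2)^2\le1-z_k\le4$. Taylor's formula on this compact range gives
$$\chi^2(P\|Q_{\widetilde\Theta})=\mathbb E\Big[\prod_k(1-z_k)^{-1/2}\,\Big|\,\mathcal G\Big]-1\le\sum_k\mathbb E\big[\tfrac12z_k+Cz_k^2\mid\mathcal G\big].$$

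Given $\mathcal G$, the pairs $(e,d)$ and $(e',d')$ are independent and centered. So $\mathbb E[z_k\mid\mathcal G]\le0$. With $\Sigma_k=\operatorname{Cov}(\theta^{(k)}\mid\mathcal G)$,
$$\mathbb E[q^2\mid\mathcal G]=\frac{\|\Sigma_k\|_F^2}{w^2},\qquad \mathbb E[(dd')^2\mid\mathcal G]=\Big(\frac{4\tilde\theta^\top\Sigma_k\tilde\theta}{w^2}\Big)^2\le C\|\Sigma_k\|_F^2 .$$
Therefore, off $B$,
$$\mathrm{KL}(P\|Q_{\widetilde\Theta})\le\chi^2(P\|Q_{\widetilde\Theta})\le C\sum_k\|\Sigma_k\|_F^2\le C\|\operatorname{Cov}(\Theta\mid\mathcal G)\|_F^2 .$$
By (6), the right side has mean $C\,\partial_tR$. ∎

## Appendix A: The Sequence Model

*Proof of Lemma 3.* We use Ingster's truncated second moment [5]. Put $\lambda=\sqrt{2\log N}$. The likelihood ratio $\Lambda$ against pure noise is an average, over placements, of products of factors $e^{\langle h,z\rangle-\|h\|^2/2}$, one for each planted vector $h$. Multiply each factor by $1\{\langle h,z\rangle\le\lambda\|h\|\}$, and call the result $\widetilde\Lambda\le\Lambda$. Under pure noise,
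$$1\ge\mathbb E\widetilde\Lambda\ge1-ue^{-(\lambda-\tau)^2/2}\to1.$$
In case (b) this uses $\gamma<\varphi(\beta)\le(1-\sqrt\beta)^2$.

A truncated factor has second moment
$$e^{\|h\|^2}\Phi(\lambda-2\|h\|)\le\Gamma:=\exp\big(\tau^2-\tfrac12(2\tau-\lambda)_+^2\big),$$
because $x^2-\frac12(2x-\lambda)_+^2$ increases on $[0,\lambda]$. Apply Cauchy–Schwarz on the rows common to two independent placements. This gives
$$\mathbb E\widetilde\Lambda^2\le\sum_j\binom uj\Big(\frac uN\Big)^j\Gamma^j\le e^{u^2\Gamma/N}.$$

In case (a), $u^2\Gamma/N\to0$ at once. In case (b), $u^2\Gamma/N=N^{x+o(1)}$, where $x=2\beta+2\gamma-1$ if $\gamma\le1/4$, and $x=2\beta-2(1-\sqrt\gamma)^2$ otherwise. In either case $x<0$. Thus $\widetilde\Lambda\to1$ in $L^2$, and so $\Lambda\to1$ in $L^1$. ∎

*Proof of Lemma 4.* Consider the prior with independent rows, in which a row has type $x$ and random signs with probability $(s/p)\mu(\{x\})$, and is otherwise zero. Since $\lambda_x(z)=e^{-xt/2s}\cosh(z\sqrt{xt/s})$, the rows of $Y_t$ then have density $f_\mu$. The lower bound on $f_\mu$ follows from $\mu(K)\le2$.

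Condition on the numbers of rows of each type under this prior. With probability tending to one, they differ from those of the shuffled matrix by at most $u=(sp)^{1/4}\gg\sqrt s$ in total. Generate both matrices by first placing their common rows, in the same positions and with the same signs. Each matrix then has at most $u$ further rows, placed at random among at least $p-2s$ positions. Since $u^2\ll p$ and $t\ll s$, Lemma 3(a) puts both laws of $Y_t$ within $o(1)$ of the law with no further rows. ∎

## Appendix B: Proof of Theorem 3(b)

The measures $\delta_{(1,1)}$ and $\delta_{(1,0)}+\delta_{(0,1)}$ show that $\mathcal E_1=1/2$. If $a=b=1$, then $\alpha(\mu)=M_{11}(\mu)$, so $\mathcal E_2=0$. Now let $a<1<b$.

*Upper bound.* We use Chebyshev polynomials, as is done for support size in [21]. A rescaled Chebyshev polynomial $P$ of degree $m$ satisfies $P(0)=1$ and $|P|\le2c_2^m$ on $[a,2b]$, where
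$$c_2=\frac{\sqrt{2b}-\sqrt a}{\sqrt{2b}+\sqrt a}.$$
Since $\alpha(\mu)=2-\mu(K)$, two measures with matching moments satisfy
$$\alpha(\mu_1)-\alpha(\mu_0)=\int P(x_1+x_2)\,d(\mu_0-\mu_1)\le8c_2^m .$$

*Lower bound.* Take $m+1$ equally spaced nodes $a=u_0<\dots<u_m=b$, and let $w_i$ be their Lagrange weights for extrapolation to $0$. Then
$$\sum_i|w_i|\le\Big(\frac{bm}{b-a}\Big)^m\sum_i\frac1{i!\,(m-i)!}\le\Big(\frac{2eb}{b-a}\Big)^m .$$
The signed measure $\nu=\delta_0-\sum_iw_i\delta_{u_i}$ annihilates all polynomials of degree at most $m$.

Let $\omega$ be the restriction of $\nu\otimes\nu$ to $K$. It annihilates $1\{x_k>0\}$ and all monomials of degree between $1$ and $m$. Also $\omega(x_1x_2>0)=1$, and its total variation is at most $C^m$.

Scale the positive and negative parts of $\omega$ by $c_0/\|\omega\|$, for a small constant $c_0=c_0(a,b)$. Adding the same two atoms to both, one on each axis at a position close to $1$, completes them to members of $\mathcal M$. These have matching moments, and their overlaps differ by $c_0/\|\omega\|$. Hence $\mathcal E_m\ge c_1^m$. ∎
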